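\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A short proof of the regret and violation bounds for online distributed generalized Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Lu, Li and Wang on online distributed generalized Nash equilibrium seeking. Their theorem bounds the dynamic regrets and the constraint violation of a consensus-based primal-dual algorithm in a strongly monotone game with time-varying costs and a shared convex constraint. We add a one-step inequality for the actions to a one-step inequality for the multipliers. The sum telescopes to a bound on the tracking error, and both conclusions follow by Lipschitz continuity. No consensus estimate for the multipliers and no optimization over an auxiliary multiplier are needed, and the violation bound obtained is stronger than the original one. As in the original, the constants depend on a bound for the equilibrium multipliers. We make this dependence explicit, give a bound that holds without multipliers, and show by an example that the dependence cannot be removed.
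\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} an online game with a shared constraint, players try to follow a moving generalized Nash equilibrium (GNE), although each cost function is revealed only after they have acted. When information travels along a graph, they must also estimate one another's actions and the price of the constraint. Success is measured by dynamic regrets and by the accumulated constraint violation.

The tools for such problems come from online optimization. In \cite{Zinkevich}, the dynamic regret of projected gradient descent is bounded through the path length of the benchmark. In \cite{Mahdavi}, long-term constraints are treated by a regularized primal-dual method, and in \cite{Yi} this method is developed for networks with coupled constraints. In \cite{LLW}, Lu, Li and Wang give an algorithm for online games and bound its regrets and violation. Variants with mirror descent, time-varying constraints and bandit feedback are studied in \cite{Meng1,Meng2,Meng3}, and mixed equilibrium problems in \cite{Xu}.

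We know of no second proof of the theorem in \cite{LLW}. The closest arguments are those of \cite{Meng1,Meng2}, which share two components with the original. One is a convolution estimate for the disagreement among the local multipliers. The other is a dual inequality containing a free multiplier, which is optimized at the end to extract the violation. The proof in \cite{LLW} also compares the action update, term by term, with a projected optimality condition.

In this paper, all three components are removed. The proof rests on the following observations.
\begin{itemize}
\item The equilibrium is feasible, so the violation at each time is at most a constant times the distance to the equilibrium. The regrets already require a bound on this distance, so the violation needs no separate analysis.
\item Averaging lowers the squared norm of the multipliers by a multiple of their squared disagreement. The errors caused by disagreement are only linear in it, so completing a square disposes of them within the same time step.
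\end{itemize}
The other ingredients are known, and we prove them where they are used. The inequality for the actions is the gradient descent estimate of \cite{Zinkevich}, whose mirror descent form is applied to games in \cite{Meng1}. The preliminary bounds, and the passage from tracking error to regret, follow \cite{LLW} (see also \cite{Yi}). Using the squared norm of the multipliers as a potential is the drift-plus-penalty idea \cite{Neely}. It appears for a related algorithm in \cite[Lemma 6]{Xu}, where the disagreement terms are kept and estimated separately. Offsetting errors by the dissipation of a consensus step is familiar from Lyapunov analyses such as \cite{Gadjov}.

One point about the statement needs care. The problem formulation in \cite{LLW} takes the equilibrium multipliers to be bounded, and their bound enters the constants, although it is not among the numbered assumptions. We prove the theorem in that same setting, for every positive non-increasing learning rate not exceeding one. If the theorem is instead read without the multiplier bound, it is false. We give a counterexample, together with a bound that remains true in that generality.

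The problem and the algorithm are recalled in Section \ref{se1}. Section \ref{se2} contains the theorem and its proof, Section \ref{se3} the example, and Section \ref{se4} the conclusions. Three short lemmas are proved in the Appendix.

\emph{\textbf{Notations}}. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Euclidean inner product and norm, and matrices carry the induced norm. Vectors are stacked by $\col(\cdot)$, and $\mathbf 1\otimes v=\col(v,\dots,v)$ has $n$ blocks. Vector inequalities and the positive part $[\cdot]_+$ are componentwise. $P_{\mathcal K}$ is the projection onto a closed convex set $\mathcal K$. The constants in $\mathcal O(\cdot)$ depend only on the data $n,K,\mu,\ell,A$ introduced below, and not on $t$, $T$ or the learning rate.

\section{Problem formulation}\label{se1}

\subsection{Online GNE seeking problem}
Each player $i\in\mathcal V=\{1,\dots,n\}$ chooses an action $x_i\in\Omega_i\subset\mathbb R^m$ and has cost $J_i^t(x_i,x_{-i})$ at time $t$, where $x_{-i}$ collects the other actions. With $\Omega=\Omega_1\times\dots\times\Omega_n$ and $g_i:\mathbb R^m\to\mathbb R^r$, the feasible set is
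\[
\chi=\Big\{x\in\Omega:\ \sum_{i=1}^n g_i(x_i)\le0\Big\}.
\]
Let $\nabla g_i$ be the $m\times r$ matrix whose columns are the gradients of the components of $g_i$, and put
\[
F^t(x)=\col\big(\nabla_{x_i}J_i^t(x)\big)_{i\in\mathcal V},\qquad
g(x)=\col\big(g_i(x_i)\big)_{i\in\mathcal V},\qquad
\nabla g(x)=\diag\big(\nabla g_i(x_i)\big)_{i\in\mathcal V}.
\]
The assumptions are those of \cite{LLW}.

\begin{assumption}\label{as1}
The sets $\Omega_i$ are compact and convex, and $\chi\ne\emptyset$. The functions $J_i^t(\cdot,x_{-i})$, for $x_{-i}\in\mathbb R^{(n-1)m}$, and the components of $g_i$ are convex and differentiable.
\end{assumption}

\begin{assumption}\label{as2}
There are $\mu,\ell>0$ such that, for all $t$ and $i$,\\
(i) $\langle F^t(u)-F^t(v),u-v\rangle\ge\mu\|u-v\|^2$ for $u,v\in\Omega$;\\
(ii) $\nabla_{x_i}J_i^t(x_i,\cdot)$ is $\ell$-Lipschitz on $\mathbb R^{(n-1)m}$ for each $x_i\in\Omega_i$.
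\end{assumption}

As in \cite[Eq.~(2)]{LLW}, the data are bounded on $\Omega$ uniformly in time. We use a single constant $K$:
\begin{equation}\label{K}
\|x\|,\ \|g(x)\|,\ \|\nabla g(x)\|,\ \|F^t(x)\|\le K\qquad (x\in\Omega,\ t\ge1).
\end{equation}
The benchmark is the variational GNE, namely the point $x^*(t)\in\chi$ with $\langle F^t(x^*(t)),u-x^*(t)\rangle\ge0$ for all $u\in\chi$. It is well defined because a variational inequality with a continuous, strongly monotone map on a non-empty closed convex set has exactly one solution \cite[Theorem 2.3.3]{FP}. The regrets, the violation and the path length are
\[
\mathcal R_i(T)=\sum_{t=1}^T\Big(J_i^t(x_i(t),x_{-i}^*(t))-J_i^t(x^*(t))\Big),\qquad
\mathcal R_g(T)=\bigg\|\Big[\sum_{t=1}^T\sum_{i=1}^n g_i(x_i(t))\Big]_+\bigg\|,
\]
\[
\Theta_T=\sum_{t=1}^T\|x^*(t+1)-x^*(t)\|.
\]
In \cite{LLW} the last sum starts at $t=0$, which can only enlarge the bounds.

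Fix a non-increasing learning rate $\gamma(t)\in(0,1]$. The formulation in \cite[Eq.~(4)]{LLW} equips $x^*(t)$ with a bounded multiplier $y^*(t)\in\mathbb R^r_+$ satisfying a Karush-Kuhn-Tucker condition. The only part of it that we need is
\begin{equation}\label{KKT}
x^*(t)=P_\Omega\Big[x^*(t)-\gamma(t)\Big(F^t(x^*(t))+\gamma(t)\nabla g(x^*(t))(\mathbf 1\otimes y^*(t))\Big)\Big],\qquad \|y^*(t)\|\le\theta,
\end{equation}
for $1\le t\le T$. Here $\theta$ is the constant of the same name in \cite[Lemma 3]{LLW}. To cover games without such multipliers as well, we introduce the gap
\begin{equation}\label{gap}
\varepsilon(t)=\max_{u\in\Omega}\,\langle F^t(x^*(t)),x^*(t)-u\rangle\ge0.
\end{equation}

\subsection{The online distributed algorithm}
Players communicate over an undirected graph $\mathcal G(A)$. Its weight matrix $A=(a_{ij})$ is symmetric and non-negative, and distinct players $i,j$ are neighbors exactly when $a_{ij}>0$.

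\begin{assumption}\label{as3}
The graph $\mathcal G(A)$ is connected, every row of $A$ sums to one, and $0<a_{ii}<1$ for all $i$.
\end{assumption}

For a block vector $v=\col(v_1,\dots,v_n)$, write $Av$ for the vector with blocks $\sum_j a_{ij}v_j$. Then $\|Av\|\le\|v\|$, and there is $\sigma\in(0,1)$, depending only on $A$, such that
\begin{equation}\label{sigma}
\|Av\|\le\sigma\|v\|\qquad\text{whenever }\sum_{i=1}^n v_i=0\text{ or some block }v_h\text{ is zero}.
\end{equation}
It suffices to check this for scalar blocks. Jensen's inequality gives $\|Av\|^2\le\sum_{i,j}a_{ij}v_j^2=\|v\|^2$. Since $a_{ii}>0$, equality forces neighbors to have equal entries, so that $v$ is constant. The unit vectors allowed in (\ref{sigma}) form a compact set containing no constant vector, and (\ref{sigma}) follows.

Player $i$ keeps a multiplier $y_i\in\mathbb R^r$ and an estimate $x_{ih}$ of each action $x_h$, with $x_{ii}=x_i$. Let $\mathbf x_i=\col(x_{i1},\dots,x_{in})$ and $y=\col(y_1,\dots,y_n)$. In stacked form, the algorithm of \cite[Eq.~(11)]{LLW} is
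\begin{equation}\label{alg}
\left\{\begin{aligned}
x_{ih}(t+1)&=\sum_{k=1}^n a_{ik}x_{kh}(t),\qquad h\ne i,\\
x(t+1)&=(1-\gamma(t))x(t)+\gamma(t)P_\Omega\big[x(t)-\gamma(t)d(t)\big],\\
y(t+1)&=\big[(1-\gamma^2(t))Ay(t)+\gamma(t)g(x(t))\big]_+,
\end{aligned}\right.
\end{equation}
where
\[
d(t)=\col\big(\nabla_{x_i}J_i^t(\mathbf x_i(t))\big)_{i\in\mathcal V}+\gamma(t)\nabla g(x(t))y(t).
\]
It starts from $x(1)\in\Omega$, $y(1)=0$ and $x_{ih}(1)=0$ for $h\ne i$. Thus $x(t)\in\Omega$ and $y(t)\ge0$ at all times.

\section{Main results}\label{se2}
We first state the theorem, and then derive it from three lemmas. Write
\[
B_T=\frac{\Theta_T+1}{\gamma^2(T)}+\sum_{t=1}^T\gamma(t).
\]

\begin{theorem}\label{th1}
Let Assumptions \ref{as1}--\ref{as3} hold, with $K$ as in (\ref{K}). For all $T\ge1$ and $i\in\mathcal V$, algorithm (\ref{alg}) satisfies
\begin{equation}\label{general}
|\mathcal R_i(T)|+\sum_{t=1}^T\bigg\|\Big[\sum_{j=1}^n g_j(x_j(t))\Big]_+\bigg\|
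\le\mathcal O\left(\sqrt{T\Big(B_T+\sum_{t=1}^T\varepsilon(t)\Big)}\right).
\end{equation}
In particular, with multipliers as in (\ref{KKT}),
\begin{equation}\label{Ri}
\mathcal R_i(T)\le\sqrt{1+\theta}\ \mathcal O\left(\sqrt{TB_T}\right)
\end{equation}
and
\begin{equation}\label{Rg}
\mathcal R_g(T)\le\sqrt{1+\theta}\ \mathcal O\left(\frac{\sqrt{B_T\big(1+\sum_{t=1}^T\gamma^2(t)\big)}}{\gamma(T)}\right).
\end{equation}
\end{theorem}

Bounds (\ref{Ri}) and (\ref{Rg}) are Theorem 1 of \cite{LLW}, with the dependence on $\theta$ displayed. Bound (\ref{general}) requires no multiplier and no constraint qualification. It also measures violation more strictly than $\mathcal R_g(T)$ does, since slack at one time cannot offset an excess at another. For polynomial learning rates we recover Corollary 1 of \cite{LLW}.

\begin{corollary}
In the setting of (\ref{Ri}) and (\ref{Rg}), let $\gamma(t)=C^\eta(Dt+C)^{-\eta}$ with $C,D>0$ and $0<\eta<\frac12$. Then
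\[
\mathcal R_i(T),\ \mathcal R_g(T)\le c\left(T^{\frac12+\eta}\sqrt{1+\Theta_T}+T^{1-\frac\eta2}\right),
\]
where $c$ depends only on $n,K,\mu,\ell,A,\theta,C,D,\eta$.
\end{corollary}

Indeed, $1/\gamma(T)$, $\sum_{t\le T}\gamma(t)$ and $\sum_{t\le T}\gamma^2(t)$ are then of orders $T^\eta$, $T^{1-\eta}$ and $T^{1-2\eta}$.

For the proof of Theorem \ref{th1}, define the tracking error and the estimation error by
\[
V(t)=\|x(t)-x^*(t)\|^2,\qquad
E(t)=\sum_{h=1}^n\|e_h(t)\|,\quad\text{where } e_h(t)=\col\big(x_{ih}(t)-x_h(t)\big)_{i\in\mathcal V}.
\]
From now on, an omitted time argument is $t$, and a superscript $+$ means time $t+1$. The first lemma collects two preliminary bounds.

\begin{lemma}\label{le1}
Under the assumptions of Theorem \ref{th1},\\
(i) $\gamma(t)\|y(t)\|\le K$ for all $t$;\\
(ii) $E(t)=\mathcal O(1)$ and $\sum_{t=1}^T E(t)=\mathcal O\big(1+\sum_{t=1}^T\gamma(t)\big)$.
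\end{lemma}
\begin{IEEEproof}
Given in Appendix A.
\end{IEEEproof}

The next two lemmas describe one step of the actions and one step of the multipliers. The same coupling term occurs in both, on opposite sides.

\begin{lemma}\label{le2}
Under the assumptions of Theorem \ref{th1}, at every time,
\begin{equation}\label{primal}
2\mu V+2\gamma\langle y,g(x)-g(x^*)\rangle\le\frac{V-\|x^+-x^*\|^2}{\gamma^2}+2\varepsilon+\mathcal O(\gamma+E).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given in Appendix B.
\end{IEEEproof}

\begin{lemma}\label{le3}
Under the assumptions of Theorem \ref{th1}, at every time,
\begin{equation}\label{dual}
\|y^+\|^2-\|y\|^2\le2\gamma\langle y,g(x)-g(x^*)\rangle+\mathcal O(\gamma^2).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given in Appendix C.
\end{IEEEproof}

\textbf{Proof of Theorem \ref{th1}.}
Distances in $\Omega$ are at most $2K$, so $V^+-\|x^+-x^*\|^2\le4K\|x^*(t+1)-x^*(t)\|$. Adding (\ref{primal}) and (\ref{dual}) cancels the coupling term and gives
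\[
2\mu V+\|y^+\|^2-\|y\|^2\le\frac{V-V^++4K\|x^*(t+1)-x^*(t)\|}{\gamma^2}+2\varepsilon+\mathcal O(\gamma+E).
\]
Sum over $t=1,\dots,T$. The multiplier terms add up to $\|y(T+1)\|^2\ge0$ and can be dropped. Since $\gamma$ is non-increasing and $0\le V\le4K^2$,
\[
\sum_{t=1}^T\frac{V(t)-V(t+1)}{\gamma^2(t)}
\le\frac{V(1)}{\gamma^2(1)}+\sum_{t=2}^T\Big(\frac1{\gamma^2(t)}-\frac1{\gamma^2(t-1)}\Big)V(t)\le\frac{4K^2}{\gamma^2(T)}.
\]
The movement of $x^*$ contributes at most $4K\Theta_T/\gamma^2(T)$. By Lemma \ref{le1}(ii) and $B_T\ge1$, we obtain
\begin{equation}\label{track}
\sum_{t=1}^T V(t)\le\mathcal O\Big(B_T+\sum_{t=1}^T\varepsilon(t)\Big).
\end{equation}
By (\ref{K}) and the feasibility of $x^*$,
\[
|J_i^t(x_i,x_{-i}^*)-J_i^t(x^*)|\le K\sqrt V,\qquad
\bigg\|\Big[\sum_{j=1}^n g_j(x_j)\Big]_+\bigg\|\le\bigg\|\sum_{j=1}^n\big(g_j(x_j)-g_j(x_j^*)\big)\bigg\|\le K\sqrt{nV}.
\]
Since $\sum_{t\le T}\sqrt{V(t)}\le\sqrt{T\sum_{t\le T}V(t)}$, (\ref{general}) follows from (\ref{track}).

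Finally, the projection identity in (\ref{KKT}) says that $\langle F^t(x^*)+\gamma\nabla g(x^*)(\mathbf 1\otimes y^*),\,x^*-u\rangle\le0$ for all $u\in\Omega$. Hence $\varepsilon(t)\le2\sqrt nK^2\theta\gamma(t)$, and the right side of (\ref{general}) is $\mathcal O\big(\sqrt{(1+\theta)TB_T}\big)$. This gives (\ref{Ri}). It also gives (\ref{Rg}), because $\mathcal R_g(T)$ is at most the sum on the left of (\ref{general}), and $T\le\sum_{t=1}^T\gamma^2(t)/\gamma^2(T)$.
\QEDA

\begin{remark}
The proof in \cite{LLW} bounds a weighted violation and then removes the weights through the inequality $\|[\sum_t\gamma(t)s_t]_+\|\ge\gamma(T)\|[\sum_t s_t]_+\|$, where $s_t=\sum_i g_i(x_i(t))$. This inequality can fail when $s_t$ changes sign, as it does for $(\gamma(1),\gamma(2))=(1,\frac12)$ and $(s_1,s_2)=(-1,2)$. The proof above does not use it.
\end{remark}

\section{An example}\label{se3}
This section shows that $\theta$ cannot be omitted from (\ref{Ri}) or (\ref{Rg}), even for a time-invariant game satisfying Slater's condition. Take $n=2$, $m=r=1$, $a_{ij}=\frac12$, $\Omega_1=\Omega_2=[0,2]$, and
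\[
J_1^t(x)=\tfrac12(x_1+1)^2,\qquad J_2^t(x)=\tfrac12(x_2-x_1)^2,\qquad g_1(x_1)=1-x_1,\qquad g_2(x_2)=0.
\]
Then $F^t(x)=(x_1+1,\,x_2-x_1)$, and Assumptions \ref{as1}--\ref{as3} hold with $\mu=\frac12$ and $\ell=1$. We have $\chi=[1,2]\times[0,2]$, $x^*(t)=(1,1)$ and $\Theta_T=0$.

Start from $x(1)=0$. Because $\|g\|\le1$ on $\Omega$, the induction proving Lemma \ref{le1}(i) gives $\gamma\|y\|\le1$. If all actions and estimates vanish at time $t$, then $d=(1-\gamma y_1,\,0)\ge0$, so they also vanish at time $t+1$. Therefore $x(t)=0$ for all $t$, and for every learning rate
\[
\mathcal R_2(T)=T/2,\qquad\mathcal R_g(T)=T.
\]
For $\gamma(t)=t^{-1/3}$, however, the right sides of (\ref{Ri}) and (\ref{Rg}) without the factor $\sqrt{1+\theta}$ are $\mathcal O(T^{5/6})$.

The reason is the scaling in (\ref{KKT}), under which the ordinary Lagrange multiplier is $\gamma(t)y^*(t)$. A bound on $y^*(t)$ thus requires the ordinary multiplier to be at most of order $\gamma(t)$. Here it equals $2$, so $y^*(t)=2/\gamma(t)$ is unbounded. Bound (\ref{general}) still applies, and since $\varepsilon(t)=2$ it gives the correct order $T$.

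\section{Conclusions}\label{se4}
The regret and violation bounds of \cite{LLW} have been derived from the single tracking estimate (\ref{track}), which comes from adding two one-step inequalities. The argument controls the violation without cancellation over time and uses the equilibrium multipliers only to bound the gap (\ref{gap}). The example shows that, when this gap persists, a guarantee of sublinear regret and violation requires a change of algorithm.

\section{Appendix}

\subsection{Proof of Lemma \ref{le1}}
(i) The claim holds at $t=1$ because $y(1)=0$. If $\|y\|\le K/\gamma$, then (\ref{alg}) gives
\[
\|y^+\|\le(1-\gamma^2)\frac K\gamma+\gamma K=\frac K\gamma\le\frac K{\gamma^+}.
\]

(ii) Block $h$ of $e_h$ is always zero, so (\ref{sigma}) applies to $e_h$. For $i\ne h$, block $i$ of $e_h^+$ equals $(Ae_h)_i-(x_h^+-x_h)$, and $\|x_h^+-x_h\|\le2K\gamma$ by (\ref{alg}). Hence
\[
E^+\le\sigma E+2n^{3/2}K\gamma,\qquad E(1)\le n^{3/2}K.
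\]
Induction gives $E(t)\le2n^{3/2}K/(1-\sigma)$, and summation gives $(1-\sigma)\sum_{t=1}^T E(t)\le E(1)+2n^{3/2}K\sum_{t=1}^T\gamma(t)$.
\QEDA

\subsection{Proof of Lemma \ref{le2}}
The squared norm is convex, and $P_\Omega$ is non-expansive and fixes $x^*$. Therefore
\begin{equation}\label{step}
\|x^+-x^*\|^2\le(1-\gamma)V+\gamma\|x-x^*-\gamma d\|^2=V-2\gamma^2\langle d,x-x^*\rangle+\gamma^3\|d\|^2.
\end{equation}
By Assumption \ref{as2}(ii),
\[
d=F^t(x)+\gamma\nabla g(x)y+w,\qquad\text{where }\|w\|\le\ell\Big(\sum_{i,h}\|x_{ih}-x_h\|^2\Big)^{1/2}\le\ell E.
\]
Lemma \ref{le1} then gives $\|d\|\le K+K^2+\ell E=\mathcal O(1)$. The three parts of $d$ satisfy
\[
\begin{aligned}
\langle F^t(x),x-x^*\rangle&\ge\mu V-\varepsilon&&\text{by Assumption \ref{as2}(i) and (\ref{gap})},\\
\langle\gamma\nabla g(x)y,x-x^*\rangle&\ge\gamma\langle y,g(x)-g(x^*)\rangle&&\text{by convexity of $g$ and $y\ge0$},\\
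\langle w,x-x^*\rangle&\ge-2K\ell E&&\text{by (\ref{K})}.
\end{aligned}
\]
Inserting these bounds into (\ref{step}) and dividing by $\gamma^2$ proves (\ref{primal}).
\QEDA

\subsection{Proof of Lemma \ref{le3}}
Since $Ay\ge0$, we have $0\le y^+\le[Ay+\gamma g(x)]_+$, and so
\[
\|y^+\|^2\le\|Ay\|^2+2\gamma\langle Ay,g(x)\rangle+\gamma^2K^2.
\]
Write $y=\mathbf 1\otimes\bar y+z$ with $\bar y=\frac1n\sum_i y_i\ge0$. Then $Ay=\mathbf 1\otimes\bar y+Az$, and the blocks of both $z$ and $Az$ sum to zero. Orthogonality and (\ref{sigma}) give
\[
\|Ay\|^2\le\|y\|^2-(1-\sigma^2)\|z\|^2.
\]
Because $\sum_i g_i(x_i^*)\le0$, we also have
\[
\langle Ay,g(x)\rangle-\langle y,g(x)-g(x^*)\rangle
=\langle Az-z,g(x)\rangle+\langle z,g(x^*)\rangle+\Big\langle\bar y,\sum_{i=1}^n g_i(x_i^*)\Big\rangle\le3K\|z\|.
\]
Combining the three displays and completing the square in $\|z\|$,
\[
\|y^+\|^2-\|y\|^2-2\gamma\langle y,g(x)-g(x^*)\rangle
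\le\gamma^2K^2+6\gamma K\|z\|-(1-\sigma^2)\|z\|^2\le\Big(1+\frac9{1-\sigma^2}\Big)K^2\gamma^2,
\]
which is (\ref{dual}).
\QEDA

\end{document}
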